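# Sharper Choi-matrix limits for adaptive discrimination of multiple quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhuang and Pirandola bounded the error probability $P_u$ of $u$-round adaptive channel discrimination by the Helstrom error $P_H(N)$ of $N$ copies of the Choi matrices. For input dimension $d$, their universal bound reaches additive accuracy $\epsilon$ at $N=d(d-1)u^2/\epsilon$. We prove that, for output dimension $D$ and any fixed $\gamma\in(0,1/2]$, the inequality $P_u\ge(1-\gamma)P_H(N)-\epsilon$ already holds with $N=O(du^2\ln(D/\epsilon))$, for any number of channels and any priors. The implied constant grows as $1/\gamma$ up to logarithms. We also prove the inequality with $\gamma=0$ for $N=O(du^2[d+\ln(1/\epsilon)])$, independently of $D$. For $\epsilon\le1/16$, any such universal bound needs $\Omega(du^2\ln(1/\epsilon))$ copies. In this range, the first count is of optimal order when $\epsilon\le1/D$ and within a factor $O(\ln D)$ otherwise. The second is of optimal order when $\epsilon\le e^{-d}$. These are improvements in scaling, and our numerical constants are large.

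---

Identifying a quantum state from a known list requires the choice of one measurement [1]. Identifying a quantum channel also requires a choice of probes, and each probe may be prepared coherently from earlier outputs. Such adaptive strategies can beat parallel ones [2]. They are optimized by a semidefinite program whose size is exponential in the number of rounds [3], so general limits that avoid this program are valuable.

Zhuang and Pirandola [4], extending the binary result of Ref. [5], obtained such a limit by reducing the problem to state discrimination. They replaced each channel use by port-based teleportation (PBT) [6] over copies of the Choi matrix. The resulting loss is quadratic in the input dimension and inversely proportional to the number of copies. Later work improved the simulation for amplitude damping [7], and derived bounds from single-use optimizations [8, 9] and from Fisher information [10]. Those bounds are numerically stronger on various examples. We are not aware, however, of a published improvement of the reduction to Choi matrices for arbitrary ensembles.

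In this paper we improve that reduction in two ways. First, allowing a fixed relative loss, we make the number of copies linear in the input dimension and logarithmic in the output dimension and the inverse additive loss. The number of channels is arbitrary. Second, with no relative loss and no dependence on the output dimension, we make the additive loss decay exponentially once the number of copies exceeds a constant multiple of the threshold of Ref. [4]. An explicit pair of channels shows that the decay rate is of optimal order in both cases.

*Preliminaries.—* Consider $m\ge2$ channels $\mathcal E_x$ with priors $p_x$, input dimension $d\ge2$ and finite output dimension $D\ge2$. Their Choi matrices are $\rho_x=(\mathcal E_x\otimes\mathcal I)(\zeta)$, where $\zeta$ is the maximally entangled state. Let $P_H(N)$ be the minimum error probability for the ensemble $\{\rho_x^{\otimes N},p_x\}$. Let $P_u$ be the minimum over all adaptive protocols with $u\geq 1$ channel uses. With the uniform PBT error, Theorem 1 of Ref. [4] states that, for $N$ a multiple of $u$,
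$$P_u\ge P_H(N)-\frac{d(d-1)u^2}{N}.\tag{1}$$
This is vacuous for $N\le d(d-1)u^2$. We ask how many copies guarantee
$$P_u\ge(1-\gamma)P_H(N)-\epsilon .\tag{2}$$
The answer will involve the factor
$$L:=\min\Big\{\ln m,\ \ln D,\ \ln d+\frac{\ln D}{u}\Big\}\ge\ln2 .\tag{3}$$

*Adaptive protocols and local packing.—* Fix a $u$-round protocol. Let $W_x(y)$ be the probability that it answers $y$ when the channel is $\mathcal E_x$, and put $w_x=W_x(x)$. We compare hypotheses using the distance
$$r(x,y):=u\sqrt d\,\big\|\sqrt{\rho_x}-\sqrt{\rho_y}\big\|_2 ,\tag{4}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For a threshold $0<\eta\le1/100$, define
$$S=\{x:w_x\ge\eta\},\qquad S(c,R)=\{x\in S:r(c,x)\le R\}.$$
Our starting point is that a protocol can recognize only a limited number of channels in each ball, however large the ensemble is. All proofs are in the Supplementary Material.

**Lemma 1.** *For every hypothesis $c$ and every integer $j\ge1$,*
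$$|S(c,\sqrt\eta/2)|\le4/\eta,\qquad |S(c,j\sqrt\eta)|\le\eta^{-1}e^{141Lj^2}.\tag{5}$$

The proof expands the protocol around $\mathcal E_c$ and dominates the low-order terms by fixed channels. Expansions of this kind were used in Ref. [14] to prove tomography lower bounds for specially constructed isometries. Replacing the total number of hypotheses by a local count is a principle of Le Cam and Birgé [15].

*Locating and correcting.—* The fidelity between $\rho_x^{\otimes N}$ and $\rho_y^{\otimes N}$ is at most $\exp[-Nr(x,y)^2/(4du^2)]$. This decay can overcome the growth in Eq. (5), which lets us find a hypothesis near the true one.

**Lemma 2.** *Let $0<\beta<1$. There is a measurement on*
$$O\big(du^2\eta^{-1}\ln^4(1/\eta)\,[L+\ln(1/\beta)]\big)$$
*Choi copies such that, for every true hypothesis $x\in S$, its outcome $c$ satisfies $r(x,c)\le\sqrt\eta$ with probability at least $1-\beta$.*

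Approximate identification of mixed states was studied in Refs. [16, 17], with costs polylogarithmic in $m$. As in Ref. [16], we discriminate between well-separated groups of states. We form the groups with the exponential shifts of Ref. [18], and we use the local lemma as in Ref. [19].

Given $c$, we could run the protocol on $\mathcal E_c$, but the resulting error would be of first order in $r(x,c)$. We therefore insert the unknown channel in one random round and extrapolate, as with one-step estimators in statistics [20]. The input of that round is a known state, so one insertion costs only $d$ Choi copies on average.

**Lemma 3.** *Let $0<\beta<1$. For each hypothesis $c$ there is a measurement on $O(du^2\eta^{-1}\ln[1/(\eta\beta)])$ Choi copies whose error probability is at most $(1+76\eta)(1-w_x)+\beta$ for every $x$ with $r(x,c)\le\sqrt\eta$.*

*Ultimate bounds.—* Performing the two measurements in succession gives our main result.

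**Theorem 1.** *There is a universal constant $C$ with the following property. For any ensemble as above, any $0<\gamma\le1/2$ and any $0<\epsilon<1$,*
$$P_u\ge(1-\gamma)P_H(N)-\epsilon\qquad\text{whenever}\qquad N\ge C\,\frac{\ln^4(1/\gamma)}{\gamma}\;du^2\Big(L+\ln\frac1\epsilon\Big).\tag{6}$$
*More precisely, for each $u$-round protocol there is a measurement on $N$ Choi copies whose error probability is at most $(1+\gamma)(1-w_x)+\epsilon$ for every $x$.*

Setting $\gamma=\epsilon=\delta/2$ gives additive accuracy $\delta\in(0,1)$ with $O(du^2L\,\delta^{-1}\ln^5(2/\delta))$ copies. Thus, up to a constant and logarithms of the accuracy, the factor $d(d-1)$ in Eq. (1) becomes $dL$. This is at most $2d\ln d$ whenever $D\le d^u$.

A version with prefactor $1/3$ in place of $1-\gamma$, and $\ln m$ in place of $L$, follows from the hybrid argument [13] and pairwise fidelity bounds [11, 12]. What Theorem 1 adds is that $m$ drops out and that the prefactor can approach one.

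The relative loss and the dependence on $D$ can both be removed at a higher threshold.

**Theorem 2.** *For any ensemble as above and any $N\ge1$,*
$$P_u\ge P_H(N)-12\cdot2^{d/2}\exp\Big(-\frac{c_0N}{du^2}\Big),\qquad c_0=5\times10^{-7}.\tag{7}$$

Hence additive accuracy $\epsilon$ costs $O(du^2[d+\ln(1/\epsilon)])$ copies. The proof implements the whole protocol as one measurement on all the copies, and corrects its normalization by a truncated geometric series.

*Optimality.—* The scale $du^2$ cannot be reduced.

**Theorem 3.** *For all $d\ge2$ and $u\ge1$ there are two equiprobable channels with input dimension $d$ and qubit output such that $P_u=0$ and $P_H(N)\ge\frac14e^{-7N/(du^2)}$ for every $N$.*

Let $N^\star$ be the least $N$ for which Eq. (2) holds for all ensembles with dimensions $d$ and $D$.

**Corollary 1.** *Let $0<\epsilon\le1/16$. For fixed $\gamma\in(0,1/2]$,*
$$\Omega\big(du^2\ln(1/\epsilon)\big)\le N^\star\le O\big(du^2\ln(D/\epsilon)\big),$$
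*so $N^\star=\Theta(du^2\ln(1/\epsilon))$ if also $\epsilon\le1/D$. For $\gamma=0$, we have $N^\star=\Theta(du^2\ln(1/\epsilon))$ if also $\epsilon\le e^{-d}$.*

*Channel position finding.—* In the main application of Ref. [4], a target channel occupies a uniformly random one of $m$ cells, and the other cells contain a background channel. Each cell has input dimension $d_S$, and each round probes all cells. Since $d=d_S^m$, it is better to argue cell by cell. Ref. [4] does so and obtains the loss $md_S(d_S-1)u^2/N$. Here all hypotheses are equidistant, and an elementary comparison with the all-background channel, as in Ref. [9], replaces Lemmas 1–3.

**Proposition 1.** *For channel position finding and $\gamma,\epsilon\in(0,1)$, Eq. (2) holds whenever $N\ge8d_Su^2\gamma^{-2}\ln(m/\epsilon)$.*

*Conclusions.—* At fixed relative loss and $\epsilon\le1/16$, we have determined, within a factor $O(\ln D)$, how many Choi copies are needed to match every adaptive discrimination protocol. In the small-error ranges of Corollary 1 the order is exact. We do not know whether $L$ can be removed from Theorem 1, or whether $\gamma=0$ is possible with a comparable number of copies. Our constants are not optimized, so Eq. (1) remains numerically better for small parameters. We also do not claim to dominate the bounds of Refs. [7–10] on individual ensembles.

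---

# Supplementary Material

Section I collects notation and basic estimates. Sections II–V prove Lemmas 1–3 and Theorem 1. Section VI proves Theorem 2 and does not use those lemmas. Sections VII and VIII treat optimality and channel position finding.

## I. Notation and general bounds

The symbol $\|\cdot\|$ denotes the vector or operator norm. The channel input is $A$, its output is $B$, and the idler of a Choi matrix is $I$.

After purification, a protocol consists of a unit vector $\phi_0\in AH_0$, isometries $U_t:BH_{t-1}\to AH_t$ for $1\le t\le u$, and a projective measurement $\{\Pi_y\}$ on $AH_u$. The $H_t$ are memory spaces. For operators $O_t:A\to BE$, each with a fresh environment $E$, put
$$\Psi(O_1,\dots,O_u)=U_uO_u\cdots U_1O_1\phi_0 .$$
This vector is multilinear in the $O_t$, and its norm is at most $\prod_t\|O_t\|$.

Take $E\cong BI$, and define $V_x:A\to BE$ by requiring $(V_x\otimes1)|\zeta\rangle$ to be the vectorization of $\sqrt{\rho_x}$. Then $V_x$ is an isometric dilation of $\mathcal E_x$, and
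$$r(x,y)=u\|V_x-V_y\|_2 .$$
With $\psi_x=\Psi(V_x,\dots,V_x)$ we have $W_x(y)=\|\Pi_y\psi_x\|^2$.

Suppose $\psi$ and $\psi'$ each arise by placing $V_x$ or $V_y$ in every slot of $\Psi$, and let $W,W'$ be their outcome distributions. Changing one slot at a time [13] shows that, for any partition of the outcomes into sets $J$,
$$\sum_J\big(\sqrt{W(J)}-\sqrt{W'(J)}\big)^2\le\|\psi-\psi'\|^2\le r(x,y)^2 .\tag{S1}$$

For positive operators let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. For states, Hölder's inequality with exponents $4,2,4$ gives $F^2\le\|\rho^{1/4}\sigma^{1/4}\|_2^2=\operatorname{tr}\sqrt\rho\sqrt\sigma$. Therefore
$$F(\rho_x,\rho_y)^2\le\operatorname{tr}\sqrt{\rho_x}\sqrt{\rho_y}=1-\frac{r(x,y)^2}{2du^2}\le e^{-r(x,y)^2/(2du^2)} .\tag{S2}$$

The Barnum–Knill bound [11] states that weighted states $\omega_a$ of total trace one can be discriminated with error at most $\sum_{a\ne b}F(\omega_a,\omega_b)$. Moreover, $F$ is subadditive in each argument. Indeed, $F(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_1$, and the trace norm of a block matrix is at most the sum over its blocks. Hence, if hypotheses with priors $\pi_x$ are divided into groups, $n$ copies identify the group with error at most
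$$\sum_{x\not\sim y}\sqrt{\pi_x\pi_y}\,F(\rho_x,\rho_y)^n\le\max_x\sum_{y:\,y\not\sim x}F(\rho_x,\rho_y)^n ,\tag{S3}$$
where $x\not\sim y$ means that the groups differ. The right side does not depend on $\pi$. By the minimax theorem, as in Ref. [12], a single measurement meets this bound for every hypothesis.

## II. Proof of Lemma 1 of the main paper

If $x\in S(c,\sqrt\eta/2)$, then Eq. (S1) gives $W_c(x)\ge\eta/4$. Since $W_c$ is a probability distribution, the first bound follows.

For the second, put $R=j\sqrt\eta$ and take $x\in S(c,R)$. Write
$$V_x=V_c+\Delta_\parallel+\Delta_\perp,\qquad \Delta_\parallel=V_c(V_c^\dagger V_x-1),\qquad\Delta_\perp=(1-V_cV_c^\dagger)V_x .$$
Both $\Delta_\parallel$ and $\Delta_\perp$ are projections of $V_x-V_c$, so their Hilbert–Schmidt norms are at most $R/u$. Multilinearity gives $\psi_x=\sum_s\varphi_s$, summed over words $s\in\{0,\parallel,\perp\}^u$. Let $|s|$ count the nonzero letters, and let $|s|_\perp$ count the letters $\perp$.

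*Truncation.* Let $\chi_{t,l}$ be the sum of the terms with exactly $l$ letters $\perp$ after $t$ rounds. The operator $V_c+\Delta_\parallel=V_cV_c^\dagger V_x$ is a contraction whose range is orthogonal to that of $\Delta_\perp$. Thus
$$\|\chi_{t,l}\|^2\le\|\chi_{t-1,l}\|^2+(R/u)^2\|\chi_{t-1,l-1}\|^2 .$$
For $l\geq1$ it follows that
$$\|\chi_{u,l}\|^2\le\binom ul(R/u)^{2l}\le\Big(\frac{eR^2}{ul}\Big)^l .$$
For $l>l_0:=100j^2/u$, this gives $\|\chi_{u,l}\|\le\sqrt\eta\,6^{-l}$. These terms have total norm at most $\sqrt\eta/5$.

Similarly, $\sum_{|s|=n}\|\varphi_s\|\le\binom un(2R/u)^n\le(2eR/n)^n$. For $n>n_0:=33j$ this is at most $\sqrt\eta\,6^{-n}$, and the total is again at most $\sqrt\eta/5$.

Let $\mathcal K$ be the set of words with $|s|\le n_0$ and $|s|_\perp\le l_0$. Since $\|\Pi_x\psi_x\|\ge\sqrt\eta$, we obtain
$$\sum_{s\in\mathcal K}\|\Pi_x\varphi_s\|\ge\sqrt\eta/2 .\tag{S4}$$

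*Domination.* Let $\mathcal D_B$ be the channel that replaces its input by the maximally mixed state on $B$. For $O:A\to BE$, the map $\operatorname{tr}_E(O\cdot O^\dagger)$ has an unnormalized Choi operator of trace $\|O\|_2^2$. In the completely positive order it is therefore at most $D\|O\|_2^2\,\mathcal D_B$.

It follows that the maps induced by $\Delta_\perp$ and $\Delta_\parallel$ are each at most $D(R/u)^2\mathcal D_B$. The same argument applied to $V_c^\dagger V_x-1:A\to A$ shows that the map induced by $\Delta_\parallel$ is also at most $d(R/u)^2\,\mathcal E_c\circ\mathcal D_A$.

Insert these bounds in the protocol, using for $\Delta_\parallel$ the one with the smaller dimension $d_0=\min(d,D)$. For $s\in\mathcal K$ we get
$$\|\Pi_x\varphi_s\|^2\le\Xi\,(R/u)^{2|s|}q_s(x),\qquad\Xi=d_0^{\,n_0}D^{l_0}.$$
Here $q_s$ is the outcome distribution of the protocol for a sequence of channels determined by $c$ and $s$ alone.

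We have $\sum_s(R/u)^{|s|}=(1+2R/u)^u\le e^{2j}$. Thus Eq. (S4) and the Cauchy–Schwarz inequality give
$$\eta/4\le\Xi\,e^{2j}\sum_{s\in\mathcal K}(R/u)^{|s|}q_s(x).$$
Summing over $x\in S(c,R)$ yields $|S(c,R)|\le4\,\Xi\,e^{4j}/\eta$.

Each of $\ln2$, $\ln d_0$ and $u^{-1}\ln D$ is at most $L':=\min\{\ln D,\ln d+u^{-1}\ln D\}$. Therefore
$$\ln(4\,\Xi\,e^{4j})\le(2+33+100+6)L'j^2=141L'j^2 .$$
Together with $|S|\le m$, this proves the lemma. ∎

## III. Proof of Lemma 2 of the main paper

We may assume that $S$ is nonempty.

### A. Separated clusters

Set
$$R_0=\frac{\sqrt\eta}5,\qquad\mu=\frac{\ln(40/\eta)}{R_0},\qquad g=\frac1{20\mu},$$
so that $R_0+2g\le\sqrt\eta/4$. Give each $z\in S$ an independent exponential variable $\tau_z$ of rate $\mu$. Define its score at $x\in S$ by
$$h_z(x)=\min(\tau_z,R_0)-r(x,z).$$
Assign $x$ to the cluster with center $z$ if $h_z(x)>h_{z'}(x)+2g$ for all $z'\ne z$. If there is no such $z$, leave $x$ unassigned.

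Since $h_x(x)\ge0$, an assigned point lies within $R_0$ of its center. Since $h_z-h_{z'}$ is 2-Lipschitz, points of different clusters are more than $2g$ apart.

A center outside $S(x,\sqrt\eta/4)$ has score below $-2g$ at $x$, so it cannot affect whether $x$ is assigned. By Lemma 1 there are at most $4/\eta$ remaining centers. The probability that one of them has $\tau_z>R_0$ is at most $1/10$.

Now consider the untruncated scores of these centers. For every real $t$,
$$\Pr[\tau_z>t+2g]\ge e^{-2g\mu}\Pr[\tau_z>t].$$
Condition on the other variables and then sum over $z$. This shows that the largest untruncated score leads by more than $2g$ with probability at least $e^{-2g\mu}\ge9/10$. Hence $x$ is assigned with probability at least $4/5$.

Draw $T=\lceil6\ln(11/\eta)\rceil$ independent clusterings. By Hoeffding's inequality, the event that $x$ is assigned in at most half of them has probability at most $e^{-0.18T}$. This event is mutually independent of the corresponding events for all $y$ with $r(x,y)>\sqrt\eta/2$.

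The Lovász local lemma [22] states that events of probability at most $p$, each mutually independent of all but $n-1$ others, can all be avoided if $epn\le1$. By Lemma 1, it applies here with $n\le4/\eta$. We can therefore fix $T$ clusterings such that every $x\in S$ is assigned in more than half of them.

### B. The measurement

Consider one clustering and at least $\kappa du^2$ copies. By Eqs. (S2) and (S3), some measurement identifies the cluster of each assigned hypothesis with error at most
$$\max_{x\in S}\ \sum_{y\in S:\,r(x,y)>2g}e^{-\kappa r(x,y)^2/4}.$$
Put $a=e^{564L-\kappa g^2}$ and apply Lemma 1. The points with $r\le\sqrt\eta$ contribute at most $a/\eta$. For $j\ge1$, the shell $j\sqrt\eta<r\le(j+1)\sqrt\eta$ contributes at most $a^{j^2}/\eta$, because $(j+1)^2\le4j^2$ and $g^2\le\eta/4$. For $a\le1/2$ the total is at most $3a/\eta$. It is therefore at most $\beta/T$ if
$$\kappa=g^{-2}\Big(564L+\ln\frac{3T}{\eta\beta}\Big).$$

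Perform this measurement for each clustering on fresh copies, obtaining centers $z_1,\dots,z_T$. With probability at least $1-\beta$, more than half of them lie within $R_0$ of $x$. Output any $c=z_i$ that lies within $2R_0$ of more than half of the centers. On the stated event such a $c$ exists. The two majorities intersect, so $r(x,c)\le3R_0\le\sqrt\eta$.

The number of copies is $T\lceil\kappa du^2\rceil$. This has the claimed order, since $T=O(\ln(1/\eta))$ and $g^{-2}=O(\eta^{-1}\ln^2(1/\eta))$. ∎

## IV. Proof of Lemma 3 of the main paper

Assume $r(x,c)\le\sqrt\eta$ and write $f=1-w_x$.

### A. Linearization

Let $Q_t$ be the outcome distribution when round $t$ uses $\mathcal E_x$ and all other rounds use $\mathcal E_c$. Put
$$Q=\frac1u\sum_tQ_t,\qquad\widetilde W=W_c+u(Q-W_c).$$
Let $\varphi_t$ be the value of $\Psi$ with $V_x-V_c$ in slot $t$ and $V_c$ elsewhere. Then $Q_t(y)=\|\Pi_y(\psi_c+\varphi_t)\|^2$ and $\|\varphi_t\|\le\sqrt\eta/u$. Telescoping twice gives
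$$\psi_x=\psi_c+\sum_t\varphi_t+\chi,\qquad\|\chi\|\le\binom u2\|V_x-V_c\|^2\le\eta/2 .$$
Expanding the squares,
$$\widetilde W(y)-W_x(y)=\sum_t\|\Pi_y\varphi_t\|^2-\|\Pi_y(\psi_x-\psi_c)\|^2-2\operatorname{Re}\langle\psi_c|\Pi_y|\chi\rangle .$$
Each of the three terms has absolute sum over $y$ at most $\eta$. Hence
$$\sum_y|\widetilde W(y)-W_x(y)|\le3\eta .\tag{S5}$$

### B. Sampling from Choi copies

Choose $t$ uniformly. The purified input of round $t$ is known, because the earlier rounds use $\mathcal E_c$. Write it as $\sqrt d\,(1\otimes O)|\zeta\rangle$ with $\|O\|_2=1$.

Apply the contraction $O$ as a filter to the idler of one Choi copy. It succeeds with probability exactly $1/d$, and then leaves the state that $\mathcal E_x$ would have produced in round $t$. Finishing the protocol with $\mathcal E_c$ gives a sample from $Q$.

Set
$$s=\Big\lceil\frac{48u^2}\eta\ln\frac{36}{\eta\beta^2}\Big\rceil$$
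and use $2ds$ copies. By the Chernoff bound, there are fewer than $s$ successes with probability at most $e^{-s/4}\le\beta/3$. In that case, guess arbitrarily. Otherwise let $\widehat Q$ be the empirical distribution of the first $s$ samples, which are independent with law $Q$. The analysis below is conditional on this second case.

### C. The decision rule

Divide the outcomes into bins. Each $y$ with $W_c(y)\ge\eta$ has its own bin, and the other outcomes form one remainder bin. For a set $J$ of outcomes, define
$$\widehat W(J)=W_c(J)+u[\widehat Q(J)-W_c(J)]=\widetilde W(J)+\xi(J),\qquad\xi=u(\widehat Q-Q).$$
The values of $\widehat W$ on the bins sum to one. Let $\nu\ge0$ be the total size of their negative parts. Then
$$\pi(J)=\frac{\max\{\widehat W(J),0\}}{1+\nu}$$
is a distribution on the bins, and $\pi(J)\ge\widehat W(J)-\nu$.

If some $y$ has $W_c(y)>1/2$, move mass $\min\{11\eta,1-\pi(y)\}$ to its bin from the other bins. Then draw a bin and output its element, guessing arbitrarily for the remainder bin. This rule depends only on $c$ and the samples.

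### D. Error probability

If $W_c(x)<\eta$, then $w_x\le4\eta$ by Eq. (S1). In that case $(1+76\eta)f\ge1$ and there is nothing to prove. We may thus assume that $x$ has its own bin.

For any set $J$, Bernstein's inequality gives
$$\Pr\big[\,|\xi(J)|>(Q(J)+\eta)/4\,\big]\le2e^{-s\eta/(48u^2)} .$$
Let $\mathcal G$ be the event that $|\xi(J)|\le(Q(J)+\eta)/4$ for every bin and for the complement of $\{x\}$. These are at most $2/\eta$ sets, so $\Pr[\mathcal G^c]\le\beta^2/9$. The variable $\xi(x)$ has mean zero and variance at most $u^2/s\le1$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[\xi(x)1_{\mathcal G}]|=|\mathbb E[\xi(x)1_{\mathcal G^c}]|\le\beta/3 .\tag{S6}$$

For each bin put
$$e_J=\big(\sqrt{Q(J)}-\sqrt{W_x(J)}\big)^2+\big(\sqrt{W_c(J)}-\sqrt{W_x(J)}\big)^2 .$$
Equation (S1) and convexity in $Q$ give $\sum_Je_J\le2\eta$. Also $Q(J)+W_c(J)\le4W_x(J)+2e_J$. On $\mathcal G$ we therefore have $|\xi(J)|\le W_x(J)+e_J/2$, with an additional $\eta/4$ for the remainder bin. Together with Eq. (S5), this gives $\nu\le5\eta$ and
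$$\pi(x)\ge w_x+\xi(x)-8\eta .\tag{S7}$$

Suppose first that $f>1/4$. After the transfer of mass, the error on $\mathcal G$ is at most $f-\xi(x)+19\eta$. By Eq. (S6), and including both failure events, the total error is at most $f+19\eta+\beta\le(1+76\eta)f+\beta$.

Suppose next that $f\le1/4$. Then $W_c(x)\ge(\sqrt{3/4}-1/10)^2>1/2$, so $x$ receives the transfer. By Eq. (S7), the error on $\mathcal G$ is at most $\max\{f-\xi(x)-3\eta,0\}$. Equation (S1) and convexity give $Q(\{x\}^c)\le2f+2\eta$. On $\mathcal G$ we thus have
$$|\xi(x)|=|\xi(\{x\}^c)|\le f/2+3\eta/4 .$$
If $f\le3\eta/2$, the error on $\mathcal G$ vanishes. If $f>3\eta/2$, then $f-\xi(x)\ge0$, and the error on $\mathcal G$ is at most $f-\xi(x)$. In both cases the total error is at most $f+\beta$. ∎

## V. Proof of Theorem 1 of the main paper

Fix a protocol, and take $\eta=\gamma/76$ and $\beta=\epsilon/2$. Apply Lemma 2 to obtain $c$, and then apply Lemma 3 to fresh copies. The total number of copies is within the bound in Eq. (6) for a universal $C$.

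For $x\in S$, the error is at most $(1+\gamma)(1-w_x)+\epsilon$. For $x\notin S$, the same bound is trivial because $(1+\gamma)(1-\eta)\ge1$. Averaging over $x$ and optimizing the protocol gives $P_H(N)\le(1+\gamma)P_u+\epsilon$, which implies Eq. (6). ∎

## VI. Proof of Theorem 2 of the main paper

Put $k=N/(du^2)$. The claim is trivial for $k<1000d$, so assume $k\ge1000d$. Set
$$K=\lfloor k/1000\rfloor,\qquad b=\frac N{250du},\qquad\theta=\frac1{10u}.$$
Then $Ku\le b$ and $d\le b\le N/500$.

### A. The protocol as an operator on Choi copies

The operator $\Theta=d\langle\zeta|_{AI}$ performs post-selected teleportation. It maps $\varphi_A\otimes(V_x\otimes1)|\zeta\rangle$ to $V_x\varphi$. It satisfies $\Theta^\dagger\Theta=1+Z$, where $Z=d^2\zeta_{AI}-1$.

Define $\Lambda_t:(BI)^{\otimes t}\to AH_t$ by $\Lambda_0=\phi_0$ and $\Lambda_t=U_t\Theta(\Lambda_{t-1}\otimes1)$, where $\Theta$ uses the $t$-th copy. The operators $\Gamma_y=\Lambda_u^\dagger\Pi_y\Lambda_u$ are positive and obey
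$$\operatorname{tr}\Gamma_y\rho_x^{\otimes u}=W_x(y).$$
Their sum $\Gamma$ is generally not the identity. Instead, telescoping gives
$$\Gamma-1=\sum_{t=1}^u\Lambda_{t-1}^\dagger Z_{AI_t}\Lambda_{t-1}.\tag{S8}$$

For a set $\Omega$ of copies, let $X_j^\Omega$ be the average of $(1-\Gamma)^{\otimes j}$ over all ordered $ju$-tuples of distinct copies in $\Omega$, with $X_0^\Omega=1$. These are operator versions of U-statistics [20]. We omit the superscript when $\Omega$ contains all $N$ copies.

### B. Typical Young diagrams

By Schur–Weyl duality [23], the idlers in $\Omega$ split into sectors labelled by diagrams $\lambda_1\ge\dots\ge\lambda_d\ge0$. Let $G_a^\Omega$ project onto the sectors with $|\lambda_l-N/d|\le ab$ for all $l$. We use three facts.

**(i)** Let $\Omega'\subseteq\Omega$ omit $t\le b$ copies. The sector projectors of the two sets commute, and the branching rule gives $\lambda_l-t\le\lambda'_l\le\lambda_l$. Thus
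$$G_a^\Omega\le G_{a+1}^{\Omega'},\qquad G_a^{\Omega'}\le G_{a+1}^\Omega .$$
In particular, an operator acting on at most $b$ copies maps the range of $G_a^\Omega$ into that of $G_{a+2}^\Omega$.

**(ii)** In sector $\lambda$, every eigenvalue of $d\sum_{i\in\Omega}\zeta_{AI_i}$ has the form $\lambda_l+d-l$. This is the spectrum familiar from PBT [21].

To verify it, let $A$ carry the conjugate representation of $\mathrm U(d)$. Its product with $\lambda$ splits into representations with highest weights $\lambda-e_l$, where $e_l$ is the $l$-th unit vector. The quadratic Casimir is $C_2(\lambda)=\sum_i\lambda_i(\lambda_i+d+1-2i)$. On the component $\lambda-e_l$, the operator equals $\frac12[C_2(\lambda)+d-C_2(\lambda-e_l)]=\lambda_l+d-l$.

**(iii)** For every $x$,
$$\operatorname{tr}(1-G_1)\rho_x^{\otimes N}\le2^de^{-k/10^6}.\tag{S9}$$
To see this, let $n_0$ count the idlers in a fixed basis state. It commutes with the sector projectors. The idlers are maximally mixed, so $n_0$ is binomial, and
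$$\mathbb E\,e^{\alpha(n_0-N/d)}\le e^{\alpha^2N/d}\qquad(|\alpha|\le1).$$
Conditional on $\lambda$, the state of the $\mathrm U(d)$ representation is a Haar mixture of rotated highest-weight vectors. In such a vector the mean of $n_0$ is $\sum_i\lambda_iq_i$, where $q$ is uniform on the probability simplex.

The event $q_l\ge1/2$ has probability $2^{1-d}$. Given this event, the mean of $\sum_i\lambda_iq_i$ is $(\lambda_l+N/d)/2$. Jensen's inequality then gives
$$\mathbb E\big[e^{\alpha(n_0-N/d)}\,\big|\,\lambda\big]\ge2^{1-d}e^{\alpha(\lambda_l-N/d)/2}.$$
Apply Markov's inequality with $l=1$, $\alpha=bd/(4N)$, and again with $l=d$, $\alpha=-bd/(4N)$. Each tail is at most $2^{d-1}e^{-b^2d/(16N)}$, which proves Eq. (S9).

### C. The normalization defect

**Lemma S1.** *If $j\ge1$ and $|\Omega|-ju\ge N-Ku$, then $\|G_5^\Omega X_j^\Omega G_5^\Omega\|\le4^{-j}$.*

**Proof.** First take a set $\Omega'$ of $n\ge N-b$ copies, together with input registers $A_1,A_2,\dots$. Write $Z_{s,i}$ for $Z$ acting on $A_sI_i$. For a set $J$ of registers, define
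$$\Sigma_J=\sum_{\substack{(i_s)_{s\in J}\text{ in }\Omega'\\\text{distinct}}}\ \prod_{s\in J}Z_{s,i_s}.$$
This operator commutes with permutations of the idlers, so it preserves the range of $G_6^{\Omega'}$. Let $\sigma_j$ be its norm on that range when $|J|=j$. Then $\sigma_0=1$, and fact (ii) gives $\sigma_1\le6bd+d^2+b\le8bd$.

Let $\mathsf S_{sj}$ swap $A_s$ and $A_j$. From $\zeta_{A_sI}\zeta_{A_jI}=d^{-1}\zeta_{A_sI}\mathsf S_{sj}$ we get
$$Z_{s,i}Z_{j,i}=(Z_{s,i}+1)(d\,\mathsf S_{sj}-1)-Z_{j,i}.$$
Write $[j]=\{1,\dots,j\}$. Separating the terms with a repeated idler gives
$$\Sigma_{[j-1]}\Sigma_{\{j\}}=\Sigma_{[j]}+\sum_{s<j}\Big[\big(\Sigma_{[j-1]}+(n-j+2)\Sigma_{[j-1]\setminus s}\big)(d\,\mathsf S_{sj}-1)-\Sigma_{[j]\setminus s}\Big].$$
Hence, for $2\le j\le K$,
$$\sigma_j\le(\sigma_1+2Kd)\,\sigma_{j-1}+2Kdn\,\sigma_{j-2}.$$
Our parameters satisfy $\sigma_1+2Kd\le10bd\le\theta n/2$ and $2Kd\le\theta^2n/2$. By induction,
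$$\sigma_j\le(\theta n)^j\qquad(j\le K).\tag{S10}$$

Now expand $X_j^\Omega$ by Eq. (S8) into $u^j$ terms, labelled by $t_1,\dots,t_j$. In each term, first choose the ordered tuple $\mathbf i$ of copies consumed by $\Lambda_{\mathbf i}=\bigotimes_s\Lambda_{t_s-1}$. Let $\Omega'$ be the set of the $n$ remaining copies. Up to sign, the term equals
$$\mathbb E_{\mathbf i}\,\frac{\Lambda_{\mathbf i}^\dagger\Sigma_{[j]}\Lambda_{\mathbf i}}{n(n-1)\cdots(n-j+1)} .$$
The denominator is at least $(n/2)^j$.

Let $v$ be a unit vector in the range of $G_5^\Omega$, and apply $\Lambda_{\mathbf i}$ one step at a time. By fact (i), the vector always lies in the range of $G_6$ for the copies not yet consumed. Each step applies $\Theta$ to a uniformly random remaining copy, followed by an isometry. Since $\Theta^\dagger\Theta=1+Z$, Eq. (S10) with $j=1$ shows that the mean squared norm grows by at most a factor $1+\theta$ per step. Thus $\mathbb E_{\mathbf i}\|\Lambda_{\mathbf i}v\|^2\le e^{j/10}$.

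Using Eq. (S10) once more,
$$|\langle v|X_j^\Omega|v\rangle|\le u^j(2\theta)^je^{j/10}\le4^{-j}.$$
As $X_j^\Omega$ is Hermitian, the lemma follows. ∎

### D. The measurement

Let $\mathbf i$ now be a uniformly random ordered $u$-tuple of distinct copies, with complement $\Omega$. Define
$$Y^\Omega=G_4^\Omega\Big(\sum_{j=0}^{K-1}X_j^\Omega\Big)G_4^\Omega,\qquad M_y=\mathbb E_{\mathbf i}\big[(\Gamma_y)_{\mathbf i}\otimes Y^\Omega\big],\qquad M=\sum_yM_y .$$
Lemma S1 gives $0\le Y^\Omega\le\frac43G_4^\Omega$, so $M_y\ge0$. Because the copies are independent,
$$\operatorname{tr}M_y\rho_x^{\otimes N}=W_x(y)\operatorname{tr}M\rho_x^{\otimes N}.\tag{S11}$$
By fact (i), $M$ is supported in the range of $G_5$. Hence $0\le M\le\frac43G_5(1-X_1)G_5\le\frac53$, and so $\|M-1\|\le1$.

On the range of $G_1$, fact (i) allows both projectors in $Y^\Omega$ to be dropped. The symmetrization of $\Gamma\otimes(1-\Gamma)^{\otimes j}$ is $X_j-X_{j+1}$, so the sum telescopes to
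$$MG_1=(1-X_K)G_1 .$$
Since $X_K$ maps the range of $G_1$ into that of $G_3$, Lemma S1 gives $\|(M-1)G_1\|\le4^{-K}$.

Let $v$ purify $\rho_x^{\otimes N}$. By Eq. (S9),
$$\|(M^{1/2}-1)v\|\le\|(M-1)v\|\le4^{-K}+2^{d/2}e^{-c_0k}\le3\cdot2^{d/2}e^{-c_0k}=:\delta .$$
Measure with the effects $E_y=M^{-1/2}M_yM^{-1/2}$, completed arbitrarily on the kernel of $M$. Equation (S11) says that $\|E_x^{1/2}M^{1/2}v\|=\sqrt{w_x}\,\|M^{1/2}v\|$. Therefore $\|E_x^{1/2}v\|\ge\sqrt{w_x}-2\delta$, and the success probability is at least $w_x-4\delta$. Averaging over $x$ and optimizing the protocol proves Eq. (7). ∎

## VII. Proofs of Theorem 3 and Corollary 1 of the main paper

Let $u\ge2$. Both channels first measure whether the input lies in $\operatorname{span}\{|0\rangle,|1\rangle\}$, and output $|0\rangle$ if it does not. On this subspace, one acts as the identity and the other as $\operatorname{diag}(e^{i\pi/(2u)},e^{-i\pi/(2u)})$. Passing $|+\rangle$ through $u$ uses gives orthogonal states, so $P_u=0$.

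Each Choi matrix is the direct sum of a common block and a pure block of weight $2/d$. The two pure states have overlap $\cos(\pi/(2u))$. Two equiprobable pure states with overlap $o$ have Helstrom error at least $o^2/4$. Averaging over the blocks of the $N$ copies gives
$$P_H(N)\ge\frac14\Big(1-\frac2d\sin^2\frac\pi{2u}\Big)^N\ge\frac14e^{-7N/(du^2)},$$
where we used $1-t\ge4^{-t}$ for $0\le t\le1/2$.

For $u=1$, let one channel always output $|0\rangle$. Let the other measure in the computational basis, and output $|1\rangle$ on outcome $0$ and $|0\rangle$ otherwise. Then $P_1=0$ and $P_H(N)=\frac12(1-1/d)^N\ge\frac14e^{-7N/d}$. This proves Theorem 3.

These channels embed in any output dimension $D\ge2$. If Eq. (2) holds for them with $\gamma\le1/2$, then $\epsilon\ge\frac18e^{-7N/(du^2)}$. For $\epsilon\le1/16$ it follows that
$$N^\star\ge\frac{du^2}7\ln\frac1{8\epsilon}\ge\frac{du^2}{28}\ln\frac1\epsilon .$$
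The upper bounds in Corollary 1 follow from Theorem 1, using $L\le\ln D$, and from Theorem 2. ∎

## VIII. Proof of Proposition 1 of the main paper

Let $\rho_T$ and $\rho_B$ be the single-cell Choi matrices of the target and the background, and put $\delta=1-\operatorname{tr}\sqrt{\rho_T}\sqrt{\rho_B}$. Their dilations from Sec. I differ by at most $\sqrt{2d_S\delta}$ in operator norm. The final vector under each hypothesis is therefore within $u\sqrt{2d_S\delta}$ of the final vector for the all-background channel. Hence
$$1-P_u\le1/m+u\sqrt{2d_S\delta}.$$
If $\delta\le\gamma^2/(8d_Su^2)$, this gives
$$P_u\ge1-1/m-\gamma/2\ge(1-\gamma)(1-1/m)\ge(1-\gamma)P_H(N).$$
Otherwise, Eq. (S3) and $F(\rho_T,\rho_B)^2\le1-\delta$ give
$$P_H(N)\le(m-1)F(\rho_T,\rho_B)^{2N}\le me^{-N\delta}\le\epsilon .$$
Equation (2) holds in both cases. ∎

## References

[1] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

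[2] A. W. Harrow, A. Hassidim, D. W. Leung, and J. Watrous, Adaptive versus nonadaptive strategies for quantum channel discrimination, Phys. Rev. A **81**, 032339 (2010).

[3] G. Chiribella, G. M. D'Ariano, and P. Perinotti, Theoretical framework for quantum networks, Phys. Rev. A **80**, 022339 (2009).

[4] Q. Zhuang and S. Pirandola, Ultimate limits for multiple quantum channel discrimination, Phys. Rev. Lett. **125**, 080505 (2020), arXiv:2007.14566.

[5] S. Pirandola, R. Laurenza, C. Lupo, and J. L. Pereira, Fundamental limits to quantum channel discrimination, npj Quantum Inf. **5**, 50 (2019).

[6] S. Ishizaka and T. Hiroshima, Asymptotic teleportation scheme as a universal programmable quantum processor, Phys. Rev. Lett. **101**, 240501 (2008).

[7] J. L. Pereira and S. Pirandola, Bounds on amplitude damping channel discrimination, arXiv:2009.04783.

[8] K. Nakahira and K. Kato, Simple upper and lower bounds on the ultimate success probability for discriminating arbitrary finite-dimensional quantum processes, arXiv:2012.13844.

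[9] R. Ito and R. Mori, Lower bounds on the error probability of quantum channel discrimination by the Bures angle and the trace distance, arXiv:2107.03948.

[10] S. Sieniawski and R. Demkowicz-Dobrzański, Adaptive quantum channel discrimination using methods of quantum metrology, arXiv:2510.15506.

[11] H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. **43**, 2097 (2002).

[12] A. W. Harrow and A. Winter, How many copies are needed for state discrimination?, arXiv:quant-ph/0606131.

[13] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. **26**, 1510 (1997).

[14] K. Chen, Z. Zhang, and N. Yu, Optimal lower bound for quantum channel tomography in away-from-boundary regime, arXiv:2601.10683. See also K. Chen, F. Girardi, A. Oufkir, N. Yu, and Z. Zhang, arXiv:2604.17369.

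[15] L. Le Cam, Ann. Statist. **1**, 38 (1973); L. Birgé, Z. Wahrsch. Verw. Gebiete **65**, 181 (1983).

[16] K.-M. Chung and H.-H. Lin, Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem, arXiv:1810.10938.

[17] C. Bădescu and R. O'Donnell, Improved quantum data analysis, arXiv:2011.10908.

[18] G. L. Miller, R. Peng, and S. C. Xu, Parallel graph decompositions using random shifts, Proc. SPAA (2013).

[19] R. Krauthgamer and J. R. Lee, The intrinsic dimensionality of graphs, Combinatorica **27**, 551 (2007).

[20] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

[21] M. Studziński, S. Strelchuk, M. Mozrzymas, and M. Horodecki, Port-based teleportation in arbitrary dimension, Sci. Rep. **7**, 10871 (2017).

[22] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. (Wiley, 2016), Ch. 5.

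[23] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009).
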